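\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathsf X}
\newcommand{\ins}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Counting the non-real eigenvalues of non-Hermitian block matrices with banded Toeplitz blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

A block tridiagonal matrix with $k\times k$ Toeplitz blocks of size $n$, generated by bounded real functions that are uniformly positive off the diagonal, has a real limiting spectral distribution. We ask how many of its eigenvalues are actually real, when the generating functions are trigonometric polynomials of degree at most $d$. For $(k,d)\ne(2,1)$ and almost every symbol, we compute the limiting density of the non-real eigenvalues and the limit law of their imaginary parts on the scale $1/n$. Up to a null set, the density is positive exactly at the values that the eigenvalues of the symbol take at least four times. For an individual symbol satisfying a non-resonance condition, the density vanishes exactly when a matrix describing reflection at the boundary satisfies detailed balance. We also give examples in which the proportion of non-real eigenvalues is arbitrarily close to one.

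\medskip
\noindent\textit{Keywords} Block matrices, Toeplitz matrices, Non-real eigenvalues, Stable polynomials

\section{Introduction}

The spectral distribution of a matrix-sequence is the weak limit of the normalized counting measures of its eigenvalues. It does not change if every eigenvalue is moved by $o(1)$. Hence a distribution supported on $\R$ does not tell us whether any eigenvalue is real.

We study this issue for the matrices
\begin{equation}\label{eq:A}
\A_n=\begin{bmatrix}
T_n(f_{1,1})&T_n(f_{1,2})&&\\
T_n(f_{2,1})&T_n(f_{2,2})&\ddots&\\
&\ddots&\ddots&T_n(f_{k-1,k})\\
&&T_n(f_{k,k-1})&T_n(f_{k,k})
\end{bmatrix},\qquad k\ge2,
\end{equation}
where $T_n(f)$ is the $n\times n$ Toeplitz matrix generated by $f$, all the $f_{i,j}$ are real, and the off-diagonal ones are positive. Adriani and Tento \cite{AT} used geometric means to show that $\{\A_n\}_n$ is distributed as the tridiagonal symbol $F=(f_{i,j})$, whose eigenvalues are real (see also \cite{DNS}). In three of their four experiments the computed spectrum is real to rounding accuracy. In the fourth, where an off-diagonal function vanishes on an interval, imaginary parts of size about $1/n$ appear. This suggests a question: \emph{how many eigenvalues of $\A_n$ are non-real, and which property of the symbol decides this?}

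We treat banded blocks. Let $\mathcal F_{k,d}$, $d\ge1$, be the set of tridiagonal $k\times k$ symbols whose entries are real trigonometric polynomials of degree at most $d$, with $f_{j,j+1},f_{j+1,j}>0$ everywhere. It is an open subset of a finite-dimensional real vector space. For an interval $L$, let $\mathcal N_n(L)$ be the number of non-real eigenvalues of $\A_n$ with real part in $L$. Eigenvalues and zeros are always counted with multiplicity. Our main result is the following.

\begin{thm}\label{thm:main}
Let $(k,d)\neq(2,1)$. For Lebesgue almost every $F\in\mathcal F_{k,d}$ there is a function $\rho\in L^1(\R)$ such that
\[
\lim_{n\to\infty}\frac{\mathcal N_n(L)}n=\int_L\rho(x)\,dx\qquad\text{for every interval }L\subseteq\R .
\]
For almost every $x$, we have $\rho(x)>0$ if and only if $\det(F(\theta)-xI)=0$ has at least four solutions $\theta\in[-\pi,\pi)$.
\end{thm}

To describe $\rho$ we need some notation. The matrix $F(\theta)$ is similar to a real symmetric irreducible tridiagonal matrix. Its eigenvalues $\lambda_1(\theta)<\dots<\lambda_k(\theta)$, the \emph{bands}, are therefore simple and real analytic. Removing their finitely many critical values from the union of their ranges leaves finitely many open intervals, which we call \emph{windows}.

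For $x$ in a window $J$, the equation $\det(F(\theta)-xI)=0$ has a fixed even number of real solutions $\theta_1(x),\dots,\theta_{2m}(x)$ modulo $2\pi$. They are simple and analytic in $x$. By periodicity half of them increase, and we number these first. Set
\[
\vartheta=(\theta_1,\dots,\theta_m,-\theta_{m+1},\dots,-\theta_{2m}),\qquad \tau=\vartheta'\in(0,\infty)^{2m}.
\]
We call $J$ \emph{non-resonant} if $\sum\ell_a\theta_a$ is non-constant for every $\ell\in\Z^{2m}\setminus\{0\}$ with $\sum\ell_a=0$. We shall see that all windows are non-resonant for almost every symbol in Theorem \ref{thm:main}.

To each $x\in J$ outside a discrete set we attach an invertible $m\times m$ \emph{reflection matrix} $R(x)$, obtained from a linear system of size $dk$ (Definition \ref{def:R}). With the bar denoting entrywise conjugation, put
\[
S(x)=\begin{bmatrix}0&R(x)\\ \overline{R(x)}^{\,-1}&0\end{bmatrix},\qquad
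P_x(w)=\det\bigl(I-\diag(w)S(x)\bigr),\quad w\in\C^{2m}.
\]
Let $\T=\R/2\pi\Z$, let $d\phi$ be the normalized Haar measure, and take exponentials of vectors entrywise. The function
\begin{equation}\label{eq:M}
\M_x(y)=\int_{\T^{2m}}\log\bigl|P_x(e^{i\phi-y\tau(x)})\bigr|\,d\phi
\end{equation}
is convex in $y\in\R$. We define a measure $\nu_x$ and a number $\rho(x)$ by
\begin{equation}\label{eq:rho}
\nu_x=\frac1{2\pi}\M_x'',\qquad \rho(x)=-\frac1\pi\M_x'(0+).
\end{equation}
Outside the windows we set $\rho=0$. Finally, a square matrix $S$ is \emph{reversible} if there are $\gamma_a>0$ such that $\gamma_aS_{ab}=\gamma_bS_{ba}$ whenever $a$ and $b$ lie in the same strongly connected component of the directed graph of $S$.

\begin{thm}\label{thm:law}
Let $F\in\mathcal F_{k,d}$ have no constant band, and let $J$ be a non-resonant window.
\begin{enumerate}
\item[(a)] For every $g\in C_c(J\times\R)$, summing over the eigenvalues of $\A_n$,
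\[
\lim_{n\to\infty}\frac1n\sum_\lambda g(\re\lambda,\,n\im\lambda)=\int_J\int_\R g(x,y)\,\nu_x(dy)\,dx .
\]
\item[(b)] $\mathcal N_n(L)/n\to\int_L\rho$ for every interval $L\subseteq J$.
\item[(c)] Wherever $S(x)$ is defined, $\rho(x)=0$ if and only if $S(x)$ is reversible.
\end{enumerate}
If $m=1$, then $J$ is automatically non-resonant and $\rho=0$ on $J$.
\end{thm}

The symbol $F(\theta)$ is itself reversible. This is the cycle condition discussed in \cite[Section 5]{AT}, and it makes the limit distribution real. By (c), the reality of the eigenvalues themselves depends on the same condition for a second matrix, which comes from the boundary. The second condition can fail in very simple examples.

\begin{thm}\label{thm:ex}
For a positive trigonometric polynomial $b$ and $\varepsilon>0$, let
\begin{equation}\label{eq:ex}
F(\theta)=\begin{bmatrix}\cos\theta&\varepsilon b(\theta)\\ \varepsilon b(-\theta)&\cos\theta\end{bmatrix}.
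\end{equation}
\begin{enumerate}
\item[(a)] Let $b=1+t\sin\theta$ with $0<t<1$. If $\varepsilon\ge1$, every $\A_n$ has real spectrum. If $\varepsilon<1$, then $\mathcal N_n(\R)/n$ has a positive limit, the integral of \eqref{eq:explicit} over $|x|<1-\varepsilon$.
\item[(b)] For every $\delta>0$ there are $b$ and $\varepsilon$ such that, for all large $n$, at least $(1-\delta)2n$ of the $2n$ eigenvalues of $\A_n$ are non-real.
\end{enumerate}
\end{thm}

Limiting spectra of banded block Toeplitz matrices are described in \cite{W,D,KSB}, and the reality of limiting spectra is studied in \cite{SS,G}. The work closest to ours is in the physics literature. For Hermitian chains with non-Hermitian boundary terms, Li, Wang, Song and Wang \cite{LWSW} found imaginary parts of order $1/n$. They argued that, under parity-time symmetry, these can occur only at values taken more than twice by the bands. The ``only if'' part of Theorem \ref{thm:main} is a rigorous form of their criterion. Li, Lee and Li \cite{LLL} estimated, for a particular chain with real periodic spectrum, a number of non-real eigenvalues proportional to $n$ where bands overlap. We have not found the general limit law, the criterion (c), the generic converse, or Theorem \ref{thm:ex}(b) in the literature.

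Several of our tools are borrowed. The determinant in Lemma \ref{lem:sec} is a form of Widom's expansion \cite{W}, which is used in \cite{YXL} to study finite-size effects. Averaging over a torus of phases comes from quantum graphs \cite{BG}, and $\M_x$ is a Jessen function \cite{JT}. The link between real zeros and polynomials without zeros in the polydisc is developed in \cite{KS,ACV}. Lemma \ref{lem:rev} is close to results in \cite{SH,AV}, and we prove the version that we need.

Section \ref{sec:tools} constructs the reflection matrix. Theorems \ref{thm:law} and \ref{thm:main} are proved in Section \ref{sec:proof}, and Theorem \ref{thm:ex} in Section \ref{sec:ex}. Section \ref{sec:end} lists what remains open.

\section{Preliminary tools: Spectral distribution, plane waves, reflection matrices}\label{sec:tools}

We first recall the result that we refine.

\begin{thm}[{\cite[Theorem 1.1]{AT}}]\label{thm:AT}
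Let the $f_{i,j}$ in \eqref{eq:A} be real and essentially bounded, and let the off-diagonal ones have positive essential infimum. Then, for every $h\in C_c(\C)$,
\[
\frac1n\sum_\lambda h(\lambda)\longrightarrow\int h\,d\mu:=\frac1{2\pi}\sum_{j=1}^k\int_{-\pi}^{\pi}h(\lambda_j(\theta))\,d\theta .
\]
\end{thm}

From now on $F(\theta)=\sum_{|p|\le d}F_pe^{ip\theta}$ belongs to $\mathcal F_{k,d}$ and has no constant band. Then $\mu$ is carried by the windows, where it has density $\sum_a\tau_a/2\pi$. We write $D=dk$ and $N=n+1$.

\subsection{Plane waves}

After a permutation of the unknowns, the eigenvalue equation for $\A_n$ becomes
\begin{equation}\label{eq:rec}
\sum_{|p|\le d}F_pu_{j+p}=zu_j,\qquad u_j\in\C^k,
\end{equation}
for $1\le j\le n$. It comes with the \emph{left condition} $u_{1-d}=\dots=u_0=0$ and the \emph{right condition} $u_N=\dots=u_{N+d-1}=0$. Since $F_{-p}=\overline{F_p}$, the map
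\begin{equation}\label{eq:sym}
(u_j)\longmapsto(\overline{u_{N-j}})
\end{equation}
exchanges the two conditions and replaces $z$ by $\bar z$. In particular $\A_n$ is similar to $\overline{\A_n}$, so its spectrum is symmetric about $\R$.

Put $U_j=(u_{j-d+1},\dots,u_{j+d})\in\C^{2D}$. Then \eqref{eq:rec} takes the companion form $\mathsf BU_j=\mathsf A(z)U_{j-1}$, with $\mathsf B=\diag(I,\dots,I,F_d)$. The two conditions read $E_1U_0=0$ and $E_2U_n=0$, where $E_1,E_2$ select the first and the second half of a vector. Moreover,
\[
\det(\zeta\mathsf B-\mathsf A(z))=\pm\zeta^D\det\Bigl(\sum_pF_p\zeta^p-zI\Bigr).
\]
Fix $x_0$ in a window $J$. At $z=x_0$ this pencil has the $2m$ simple eigenvalues $e^{i\theta_a}$ on the unit circle. Its eigenvalues are symmetric under $\zeta\mapsto1/\bar\zeta$, so $D-m$ lie inside the circle and $D-m$ lie outside, infinity included.

Let $r_a(x)$ be the real eigenvector of $F(\theta_a(x))$ for the eigenvalue $x$ with first entry $1$. Continue $\theta_a$ and $r_a$ analytically to a small disc about $x_0$. Choose $\zeta_0$ that is not an eigenvalue of the pencil. The Riesz projections of $(\zeta_0\mathsf B-\mathsf A(z))^{-1}\mathsf B$ split the pencil into its inner, central and outer parts, holomorphically in $z$. The general solution of \eqref{eq:rec} is therefore
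\begin{equation}\label{eq:gen}
U_j=\X_\ins\Lambda_\ins^{j}\xi+\X_+e^{ij\Theta_+}\alpha_++\X_-e^{ij\Theta_-}\alpha_-+\X_\out\Lambda_\out^{n-j}\xi' .
\end{equation}
Here $\Theta_+=\diag(\theta_1,\dots,\theta_m)$ and $\Theta_-=\diag(\theta_{m+1},\dots,\theta_{2m})$. The columns of $\X_\pm$ are the vectors $U_0$ of the plane waves $u_j=e^{ij\theta_a}r_a$, and $[\X_\ins,\X_+,\X_-,\X_\out]$ is invertible. All these matrices are holomorphic in $z$, and $\Lambda_\ins,\Lambda_\out$ have spectral radius less than one. We call $\alpha=(\alpha_+,\alpha_-)$ the \emph{amplitudes} of the solution.

\subsection{The reflection matrix}

Consider the $D\times D$ matrices $\mathsf D_\pm(z)=[E_1\X_\ins,\,E_1\X_\pm]$. Let $J^\circ$ be the set of $x\in J$ at which both are invertible.

\begin{lem}
The set $J\setminus J^\circ$ has no accumulation point in $J$.
\end{lem}

\begin{proof}
Let $T=(F_{j-i})_{i,j\ge1}$, acting on square summable sequences. For non-real $z$ the continuous symbol $F-zI$ is invertible, so $T-z$ is Fredholm. It is invertible for large $|z|$. By the analytic Fredholm theorem, the non-real eigenvalues of $T$ are isolated.

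For $z$ near $x_0$ with $\pm\im z>0$, the matrix $e^{ij\Theta_\pm}$ decays exponentially in $j$. By \eqref{eq:gen}, a null vector of $\mathsf D_\pm(z)$ then gives an eigenvector of $T$. Hence the holomorphic functions $\det\mathsf D_\pm$ do not vanish identically.
\end{proof}

For $z=x\in J$, the bounded solutions of \eqref{eq:rec} on the half-line $j\ge1$ are those given by \eqref{eq:gen} with $\xi'=0$. If $x\in J^\circ$, a bounded solution satisfying the left condition is determined by $\alpha_-$, which is arbitrary. The same holds for $\alpha_+$.

\begin{defn}\label{def:R}
For $x\in J^\circ$, the reflection matrix $R(x)$ is defined by $\alpha_+=R(x)\alpha_-$, where $\alpha$ ranges over the amplitudes of the bounded solutions on $j\ge1$ that satisfy the left condition.
\end{defn}

Thus $R$ consists of the last $m$ rows of $-\mathsf D_+^{-1}E_1\X_-$. It is invertible and analytic on $J^\circ$.

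The map \eqref{eq:sym} replaces $\alpha_a$ by $e^{-iN\theta_a}\overline{\alpha_a}$. Hence the bounded solutions on $j\le n$ that satisfy the right condition are determined by $\alpha_+$, and they obey
\begin{equation}\label{eq:right}
e^{iN\Theta_-}\alpha_-=Q\,e^{iN\Theta_+}\alpha_+,\qquad Q(x)=\overline{R(x)}^{\,-1}.
\end{equation}
In particular $\mathsf D'=[E_2\X_-e^{-i\Theta_-},\,E_2\X_\out]$ is invertible on $J^\circ$. If $\diag(w)=\diag(W_+,W_-)$, then
\begin{equation}\label{eq:P}
S\overline S=I,\qquad P_x(w)=\det(I-QW_+RW_-).
\end{equation}

\section{Proof of the main results}\label{sec:proof}

We begin by locating the eigenvalues near a point of $J^\circ$. We denote by $P_z$ the analytic continuation of $P_x$ in $x$.

\begin{lem}\label{lem:sec}
Let $x_0\in J^\circ$. There are a disc $\mathcal D$ about $x_0$, a constant $c>0$, and holomorphic functions $\Delta_n$ on $\mathcal D$ whose zeros are the eigenvalues of $\A_n$ in $\mathcal D$, such that for every $C>0$
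\[
\Delta_n(z)=P_z\bigl(e^{iN\vartheta(z)}\bigr)+O(e^{-cn})\qquad\text{uniformly for }z\in\mathcal D,\ \im z\ge-C/N .
\]
The eigenvalues in $\mathcal D$ have imaginary parts $O(1/n)$, uniformly.
\end{lem}

\begin{proof}
Consider the square system $E_1U_0=0$, $\mathsf BU_j=\mathsf AU_{j-1}$ ($1\le j\le n$), $E_2U_n=0$. Eliminating the repeated and the vanishing unknowns shows that its determinant is $\pm\det(\A_n-zI)$. Now pass to the coordinates of \eqref{eq:gen} and eliminate the recurrence. Up to a holomorphic factor without zeros, the determinant equals
\[
\det\begin{bmatrix}
E_1\X_\ins&E_1\X_+&E_1\X_-&E_1\X_\out\Lambda_\out^n\\
E_2\X_\ins\Lambda_\ins^n&E_2\X_+e^{in\Theta_+}&E_2\X_-e^{in\Theta_-}&E_2\X_\out
\end{bmatrix}.
\]
Multiply the third block column by $e^{-iN\Theta_-}$ and the two block rows by $\mathsf D_+^{-1}$ and $(\mathsf D')^{-1}$. Let $\Delta_n$ be the resulting determinant.

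On a small disc, $\im\vartheta_a(z)/\im z$ lies between two positive constants. So all entries are bounded for $\im z\ge-C/N$, and deleting the blocks that contain $\Lambda_\ins^n$ and $\Lambda_\out^n$ costs $O(e^{-cn})$. By Definition \ref{def:R} and \eqref{eq:right}, what remains is
\[
\det\begin{bmatrix}I&-Re^{-iN\Theta_-}\\-Qe^{iN\Theta_+}&I\end{bmatrix}=P_z\bigl(e^{iN\vartheta(z)}\bigr).
\]
Since $P_z(0)=1$, there are no zeros when $n$ and $N\im z$ are large. The lower half of the disc is handled by the symmetry of the spectrum.
\end{proof}

For $x\in J^\circ$ and $\phi\in\T^{2m}$, define the entire function
\[
\Phi_{x,\phi}(s)=P_x\bigl(e^{i(\phi+s\tau(x))}\bigr).
\]
It tends to $1$ as $\im s\to+\infty$. The identity $S\overline S=I$ gives
\begin{equation}\label{eq:refl}
|\Phi_{x,\phi}(\bar s)|=e^{\im s\sum_a\tau_a}\,|\Phi_{x,\phi}(s)| .
\end{equation}
Lemma \ref{lem:sec} and Hurwitz's theorem have the following consequence.
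\begin{quote}
(H) If $x_n\in J$, $x_n\to x\in J^\circ$ and $N\vartheta(x_n)\to\phi$ in $\T^{2m}$, then the rescaled eigenvalues $N(\lambda-x_n)$ converge locally to the zeros of $\Phi_{x,\phi}$.
\end{quote}

The next result applies to every window, resonant or not. Let $\T_J$ be the subgroup of $\T^{2m}$ annihilated by all $\ell\in\Z^{2m}$ for which $\ell\cdot\vartheta$ is constant on $J$. Note that $s\tau(x)\in\T_J$ for every real $s$.

\begin{prop}\label{prop:gen}
Let $J$ be a window and $x_*\in J$. Let $n\to\infty$ along a subsequence on which $N\vartheta(x_*)\to\phi_*$ in $\T^{2m}$. Define $\M_x,\nu_x,\rho$ by \eqref{eq:M} and \eqref{eq:rho}, averaging over $\phi_*+\T_J$ instead of $\T^{2m}$. Then, along this subsequence, the formula of Theorem \ref{thm:law}(a) holds, and
\[
\liminf\mathcal N_n(L)/n\ge\int_L\rho\qquad\text{for every interval }L\subseteq J .
\]
If the real zeros of $\Phi_{x,\phi}$ are simple for almost every $(x,\phi)\in J\times(\phi_*+\T_J)$, then $\mathcal N_n(L)/n\to\int_L\rho$.
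\end{prop}

\begin{proof}
All integrals in $\phi$ are over $\phi_*+\T_J$. Fix $\chi\in C_c^\infty(\R)$ with $\chi\ge0$ and $\int\chi=1$.

\emph{The averaged zeros.} The average of $\log|\Phi_{x,\phi}(s)|$ over $\phi$ is subharmonic in $s$. By translation invariance it equals $\M_x(\im s)$, so $\M_x$ is convex. The Laplacian of $\frac1{2\pi}\log|\Phi_{x,\phi}|$ is the counting measure of the zeros. Testing it against $\chi(\re s)\psi(\im s)$ and averaging gives
\begin{equation}\label{eq:jessen}
\int\sum_{\Phi_{x,\phi}(s)=0}\chi(\re s)\,\psi(\im s)\,d\phi=\int\psi\,d\nu_x
\end{equation}
for $\psi\in C_c^\infty(\R)$, and hence for Borel $\psi\ge0$. The zeros lie in a horizontal strip, so $\M_x(y)=0$ for large $y$. By \eqref{eq:refl}, $\M_x(-y)=\M_x(y)+y\sum_a\tau_a$. Thus $\nu_x$ is even, its mass is $\sum_a\tau_a/2\pi$, and
\begin{equation}\label{eq:count}
\rho(x)=\nu_x(\R\setminus\{0\})=\int\sum_{\Phi_{x,\phi}(s)=0,\ s\notin\R}\chi(\re s)\,d\phi .
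\end{equation}

\emph{Equidistribution.} Let $L_0\subset J^\circ$ be a compact interval, $h\in C(L_0)$ and $\ell\in\Z^{2m}$. If $\ell\cdot\vartheta$ is constant, then $\int_{L_0}he^{iN\ell\cdot\vartheta}dx\to e^{i\ell\cdot\phi_*}\int_{L_0}h$. Otherwise $\ell\cdot\tau$ has finitely many zeros in $L_0$, and the integral tends to $0$ by the Riemann--Lebesgue lemma. So the image of $dx$ under $x\mapsto(x,N\vartheta(x))$ converges weakly to $dx\,d\phi$.

\emph{The limit law.} Let $g$ be continuous with compact support in $\operatorname{int}L_0\times\R$. For large $n$,
\[
\frac1N\sum_\lambda g(\re\lambda,N\im\lambda)=\int_{L_0}H_n(x)\,dx,
\]
where
\[
H_n(x)=\sum_\lambda\chi\bigl(N(\re\lambda-x)\bigr)\,g(\re\lambda,N\im\lambda).
\]
In the situation of (H), $H_n(x_n)$ tends to
\[
H(x,\phi)=\sum_{\Phi_{x,\phi}(s)=0}\chi(\re s)\,g(x,\im s).
\]
By compactness, this also shows that the $H_n$ are uniformly bounded. Skorokhod's representation theorem and dominated convergence give $\int H_n\,dx\to\iint H\,d\phi\,dx$. By \eqref{eq:jessen} this is the asserted limit. Replacing $N$ by $n$ does not affect it.

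\emph{The count.} Suppose that the real zeros of $\Phi_{x,\phi}$ are simple. In (H), each of them attracts exactly one rescaled eigenvalue. That eigenvalue is real for large $n$, since the spectrum is symmetric. Non-real zeros attract non-real eigenvalues. So if simplicity holds almost everywhere, the previous step also applies to $g(x,y)\mathbf 1_{\{y\ne0\}}$.

\emph{Removing the cut-offs.} By Lemma \ref{lem:sec} there are $C,\delta>0$ such that every eigenvalue with real part in $L_0$ has $|\im\lambda|\le C/n$ or $|\im\lambda|\ge\delta$. By Theorem \ref{thm:AT}, only $o(n)$ are of the second kind. Finitely many disjoint intervals $L_0$ cover $J$ up to a set of arbitrarily small $\mu$-measure. By the same theorem, and since $\mu$ has no atoms, the omitted real parts account for an arbitrarily small proportion of the eigenvalues. This proves the first and the last assertion. The lower bound follows from the first assertion, because $\operatorname{int}L\times(\R\setminus\{0\})$ is open.
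\end{proof}

The next two lemmas concern the zeros of $\Phi_{x,\phi}$ when the phases are independent.

\begin{lem}\label{lem:simple}
Let $P$ be a square-free polynomial in $M$ variables with $P(0)\ne0$, and let $\tau\in(0,\infty)^M$. For almost every $\phi\in\T^M$, the real zeros of $s\mapsto P(e^{i(\phi+s\tau)})$ are simple.
\end{lem}

\begin{proof}
Let $\partial=\sum_a\tau_aw_a\,\partial/\partial w_a$. Suppose that an irreducible polynomial $q$ divides $P$ and $\partial P$. As $P$ is square-free, $q$ divides $\partial q$, so $\partial q=cq$ for a constant $c$. Evaluation at $0$ gives $c=0$. Since all $\tau_a>0$, $q$ is constant, a contradiction.

So the common zeros of $P$ and $\partial P$ form an algebraic set of complex dimension at most $M-2$. It meets the torus, which is totally real, in a semialgebraic set of real dimension at most $M-2$. The translates of this set by $s\tau$, $s\in\R$, form a null set, which contains every $\phi$ with a multiple real zero.
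\end{proof}

\begin{lem}\label{lem:rev}
Let $S\in\C^{M\times M}$ satisfy $S\overline S=I$, let $P(w)=\det(I-\diag(w)S)$, and let $\tau\in(0,\infty)^M$. The function $s\mapsto P(e^{i(\phi+s\tau)})$ has only real zeros for every $\phi\in\T^M$ if and only if $S$ is reversible.
\end{lem}

\begin{proof}
After a permutation, $S$ is block triangular with irreducible diagonal blocks. These blocks satisfy the same identity as $S$, and $P$ is the product of their polynomials. So we may assume that $S$ is irreducible.

Suppose that $S$ is reversible, and let $\Gamma=\diag(\gamma_a)$. The matrix $\Gamma^{1/2}S\Gamma^{-1/2}$ is symmetric and its inverse is its conjugate, so it is unitary. For non-real $s$, either $\diag(e^{i(\phi+s\tau)})$ or its inverse is a strict contraction. Hence $s$ is not a zero.

Conversely, suppose that all zeros are real. We first show that $P$ has no zero in the open unit polydisc. Let $\mathcal P_y$ be the closed polydisc with radii $e^{-y\tau_a}$. For $y>0$, $P$ has no zero on its distinguished boundary. The set of $y>0$ for which $P$ has no zero on $\mathcal P_y$ is open and contains all large $y$. It is closed in $(0,\infty)$ by the maximum principle for $1/P$. Hence it equals $(0,\infty)$.

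Next, let $W=\diag(w)$ and $a\ne b$. The terms of lowest degree in the power series of $[(I-WS)^{-1}]_{ab}$ come from the shortest paths from $a$ to $b$. A shortest path is determined by its set of vertices, so these terms do not cancel. We can thus choose a unitary diagonal matrix $\Omega$ such that $(I-\Omega^2S)^{-1}$ exists and has no zero off the diagonal. Put
\[
S'=\Omega S\Omega,\qquad K=i(I+S')(I-S')^{-1}.
\]
Since $S'\overline{S'}=I$, the matrix $K$ is real. Its off-diagonal entries are non-zero. For $T=\diag(t_a)$ we have $(T+K)(I-S')=(T+iI)-(T-iI)S'$. Therefore
\begin{equation}\label{eq:stable}
\det(T+K)\ne0\qquad\text{whenever all }\im t_a>0 .
\end{equation}
By Hurwitz's theorem, \eqref{eq:stable} passes to principal submatrices (let $t_c\to i\infty$). It also passes to the Schur complement obtained by giving $t_c$ a real value other than $-K_{cc}$.

For a real $2\times2$ matrix, \eqref{eq:stable} forces $K_{12}K_{21}\ge0$. Otherwise $t_a=-K_{aa}+i|K_{12}K_{21}|^{1/2}$ is a zero. Hence $K_{ab}K_{ba}>0$ for $a\ne b$. For distinct $a,b,c$, the choice $t_c=1/\sigma-K_{cc}$ gives
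\[
(K_{ab}-\sigma K_{ac}K_{cb})(K_{ba}-\sigma K_{bc}K_{ca})\ge0\qquad\text{for all real }\sigma\ne0 .
\]
The two factors must vanish at the same $\sigma$, that is, $K_{ab}K_{bc}K_{ca}=K_{ac}K_{cb}K_{ba}$. Set $\gamma_1=1$ and $\gamma_a=K_{1a}/K_{a1}>0$ for $a>1$. Then $\Gamma K=K^T\Gamma$. The same relation holds for $S'$, which is a rational function of $K$, and hence for $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
Let $\mathbf e=(1,\dots,1,-1,\dots,-1)$, with $m$ entries of each sign. By \eqref{eq:P}, $\Phi_{x,\phi}$ does not change when a real multiple of $\mathbf e$ is added to $\phi$. Non-resonance says that no non-trivial character annihilates the closed subgroup $\T_J+\R\mathbf e$. This subgroup is therefore $\T^{2m}$. So a function of $\Phi_{x,\phi}$ has the same average over every coset of $\T_J$ as over $\T^{2m}$.

The polynomial $P_x$ has degree at most one in each variable, so it is square-free. Lemma \ref{lem:simple} and Proposition \ref{prop:gen} give (a) and (b), since the limits do not depend on the subsequence.

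Suppose that some $\Phi_{x,\phi}$ has a non-real zero $s$. Translating $\phi$ along $\tau$, we may assume that $\chi(\re s)>0$. Such a zero persists for nearby $\phi$. By \eqref{eq:count}, $\rho(x)=0$ if and only if no $\Phi_{x,\phi}$ has a non-real zero. Lemma \ref{lem:rev} now gives (c).

If $m=1$, then $\theta_1-\theta_2$ is strictly increasing and $S_{12}/S_{21}=|R|^2>0$. This proves the last statement.
\end{proof}

It remains to show that a typical symbol has neither resonance nor, when $m\ge2$, reversibility. We do not know which zeros of the determinant of a given symbol lie on the unit circle. We avoid this difficulty by passing to complex symbols, where the zeros can be permuted freely.

Let $\mathcal G$ be the complex vector space of tridiagonal $k\times k$ Laurent polynomials $G(\zeta)=\sum_{|p|\le d}G_p\zeta^p$. The symbols with real entries on the unit circle are a real form of $\mathcal G$. Let $\mathcal G^\circ$ consist of those $G$ for which $\det G$ has $2D$ distinct zeros in $\C\setminus\{0\}$. Let $\widetilde{\mathcal G}$ be the covering of $\mathcal G^\circ$ whose points are a symbol together with a numbering $\zeta_1,\dots,\zeta_{2D}$ of these zeros.

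\begin{lem}\label{lem:conn}
The complex manifold $\widetilde{\mathcal G}$ is connected.
\end{lem}

\begin{proof}
The base is the complement of a hypersurface, so it is connected. We show that loops at a diagonal symbol induce all permutations of the zeros. Loops of diagonal symbols permute the $2d$ zeros of each entry $g_{j,j}$ arbitrarily.

Now start from a diagonal symbol in which one zero $\zeta'$ of $g_{j,j}$ is very close to one zero $\zeta''$ of $g_{j+1,j+1}$. Deform $g_{j,j+1}$ to $1$, which moves no zero, and set $g_{j+1,j}=\sigma$. The two nearby zeros solve $(\zeta-\zeta')(\zeta-\zeta'')h(\zeta)=\sigma$, where $h$ is holomorphic and non-zero near them. The left side has one simple critical point there, with a small non-zero critical value. A loop of $\sigma$ from $0$ around this value exchanges the two zeros and fixes the others. These permutations generate the symmetric group.
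\end{proof}

On $\widetilde{\mathcal G}$, let $\omega_c$ be the logarithmic derivative of $\zeta_c$ along $z\mapsto G-zI$ at $z=0$. Let $r_c$ span the kernel of $G(\zeta_c)$, and put
\[
v_c=(r_c,\zeta_cr_c,\dots,\zeta_c^{d-1}r_c)\in\C^D .
\]
Split the labels into two sets $B,B'$ of size $D$, and let $V_B,V_{B'}$ have the corresponding $v_c$ as columns. Where both are invertible, put $X=V_B^{-1}V_{B'}$ and $Y=X^{-1}$. For distinct $a,a'\in B$ and distinct $b,b'\in B'$, consider the equation
\begin{equation}\label{eq:cycle}
X_{ab}Y_{ba'}X_{a'b'}Y_{b'a}=X_{ab'}Y_{b'a'}X_{a'b}Y_{ba}.
\end{equation}
After multiplication by $(\det V_B\det V_{B'})^2$, it is polynomial and homogeneous in each $v_c$. So it defines an analytic subset of $\widetilde{\mathcal G}$.

\begin{lem}\label{lem:proper}
Let $(k,d)\ne(2,1)$. Each equation \eqref{eq:cycle} defines a proper subset of $\widetilde{\mathcal G}$. So does each equation $\sum\ell_c\omega_c=0$ with $\ell\in\Z^{2D}\setminus\{0\}$ and $\sum\ell_c=0$.
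\end{lem}

\begin{proof}
Suppose that $\sum\ell_c\omega_c\equiv0$. Exchanging two labels with $\ell_c\ne\ell_{c'}$ gives $\omega_c\equiv\omega_{c'}$. Take a diagonal $G$ in which $\zeta_c$ and $\zeta_{c'}$ are zeros of different entries. Doubling the first of these entries halves $\omega_c\ne0$ and leaves $\omega_{c'}$ unchanged, a contradiction.

The equations \eqref{eq:cycle} differ only by renumbering, so it suffices to find one point at which one of them fails. We may enlarge $k$ by taking a direct sum with generic scalar symbols and placing $d$ zeros of each in $B$. This only adds a direct summand to $X$. Two cases remain.
\begin{itemize}
\item For $k=2$ and $d\ge2$, choose $4d$ generic pairs $(\zeta_c,r_c)\in\C\times\C^2$.
\item For $k=3$ and $d=1$, choose six generic $\zeta_c$, and let $r_c=(\zeta_c^2,\,1,\,(\zeta_c-1)^{-2})$.
\end{itemize}
If the components of a vector-valued rational function span a space of dimension at least $q$, then its values at $q$ generic points are linearly independent. In both cases this gives the following facts.
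\begin{enumerate}
\item[(i)] The $2D$ vectors $(r_c,\zeta_cr_c,\dots,\zeta_c^{2d-1}r_c)$ are independent.
\item[(ii)] Any $D$ of the $v_c$ are independent.
\item[(iii)] The $2D$ matrices $v_cv_c^T$ are independent.
\end{enumerate}
For (iii), the entries of $vv^T$ include $3(2d-1)\ge4d$ distinct monomials in the first case. In the second they are the six independent functions $1$, $\zeta^2$, $\zeta^4$, $(\zeta-1)^{-2}$, $\zeta^2(\zeta-1)^{-2}$, $(\zeta-1)^{-4}$.

By (i) there is a monic matrix polynomial $\Psi$ of degree $2d$ with $\Psi(\zeta_c)r_c=0$ for all $c$. Every row polynomial of degree at most $2d$ with this property is a constant combination of its rows. In the first case $\Psi$ is tridiagonal. In the second, $(1,-\zeta^2,0)$ and $(0,-1,(\zeta-1)^2)$ are such combinations, so a constant invertible left factor makes $\Psi$ tridiagonal. Dividing by $\zeta^d$, we obtain a point of $\widetilde{\mathcal G}$ with the prescribed $\zeta_c$ and $r_c$.

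By (ii) and Cramer's rule, no entry of $X$ or $Y$ vanishes. Suppose that all equations \eqref{eq:cycle} hold. Then the matrix $(Y_{ba}/X_{ab})$ has rank one, so $X^{-1}=\Gamma'X^T\Gamma$ with $\Gamma,\Gamma'$ diagonal and invertible. This means that
\[
V_{B'}\Gamma'V_{B'}^T=V_B\Gamma^{-1}V_B^T,
\]
which contradicts (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemmas \ref{lem:conn} and \ref{lem:proper}, none of the countably many equations in Lemma \ref{lem:proper} holds on a non-empty open subset of $\widetilde{\mathcal G}$. The zero set of a non-zero holomorphic function meets a real form in a null set. So almost every real symbol lies in $\mathcal G^\circ$ and violates all these equations, for every numbering. By Fubini's theorem, for almost every $F$ the same is true of $F-xI$ for almost every $x\in\R$. Fix such an $F$. We may also assume that $\det F_d\ne0$, so that no band is constant.

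In a window we have $\omega_a=i\theta_a'$ for the zeros $\zeta_a=e^{i\theta_a}$. Hence every window is non-resonant. Theorems \ref{thm:law}(b) and \ref{thm:AT} give the limit of $\mathcal N_n(L)/n$, and $\rho=0$ on the windows with $m=1$.

Let $m\ge2$, and let $x\in J^\circ$ be one of the values just described. Let $B$ label the zeros inside the unit circle together with $\zeta_1,\dots,\zeta_m$. The solutions of \eqref{eq:rec} are $u_j=\sum_c\alpha_c\zeta_c^jr_c$. The left and right conditions are
\[
\sum_c\alpha_c\zeta_c^{1-d}v_c=0,\qquad\sum_c\alpha_c\zeta_c^Nv_c=0 .
\]
Since $\mathsf D_+$ and $\mathsf D'$ are invertible, so are $V_B$ and $V_{B'}$. Definition \ref{def:R} and \eqref{eq:right} give
\[
R_{ab}=-(\zeta_a/\zeta_b)^{d-1}X_{ab},\qquad Q_{ba}=-Y_{ba}\qquad(1\le a\le m<b\le2m),
\]
where $R$ and $Q$ are indexed as blocks of $S$.

In a reversible matrix, the product of the entries along a cycle equals the product along the reversed cycle. Indeed, if either product is non-zero, the cycle lies in one component. For the cycle $a\to b\to a'\to b'\to a$ in $S(x)$, this equality is \eqref{eq:cycle}, which fails. Hence $S(x)$ is not reversible, and $\rho(x)>0$ by Theorem \ref{thm:law}(c).
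\end{proof}

\section{Explicit examples}\label{sec:ex}

In this section we prove Theorem \ref{thm:ex}. The symbols \eqref{eq:ex} have a resonant window, for which we use Proposition \ref{prop:gen}.

Write $b(\theta)b(-\theta)=q(\cos\theta)$ with a polynomial $q$. The bands are $\lambda_\pm=\cos\theta\pm\varepsilon\sqrt{q(\cos\theta)}$. Assume that $\varepsilon|(\sqrt q)'|<1$ on $[-1,1]$ and that $J=(\lambda_+(\pi),\lambda_-(0))$ is non-empty. This holds for every $b$ if $\varepsilon$ is small, and for $b=1+t\sin\theta$ if $\varepsilon<1$. Then $J$ is a window with $m=2$, and the other two windows have $m=1$.

For $x\in J$, define $\beta_1,\beta_2\in(0,\pi)$ by $\lambda_+(\beta_1)=\lambda_-(\beta_2)=x$. Then
\[
(\theta_1,\theta_2,\theta_3,\theta_4)=(-\beta_1,-\beta_2,\beta_1,\beta_2),\qquad\tau_1=|\beta_1'|,\quad\tau_2=|\beta_2'| .
\]
At the right endpoint of $J$, $\tau_2$ is unbounded and $\tau_1$ is bounded. So no non-trivial linear combination of $\beta_1$ and $\beta_2$ is constant. Hence $\T_J=\{(\phi_1,\phi_2,\phi_1,\phi_2)\}$. This group contains every $N\vartheta(x)$, so Proposition \ref{prop:gen} applies to the full sequence with $\phi_*=0$.

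Put $\eta(\beta)=\frac12\log\bigl(b(\beta)/b(-\beta)\bigr)$ and $\eta_a=\eta(\beta_a)$. The eigenvectors are
\begin{equation}\label{eq:r}
r_1=(1,e^{\eta_1}),\quad r_2=(1,-e^{\eta_2}),\quad r_3=(1,e^{-\eta_1}),\quad r_4=(1,-e^{-\eta_2}).
\end{equation}

\subsection{Case $d=1$ (a sharp transition)}

Let $b=1+t\sin\theta$, and suppose first that $\varepsilon\ge1$. Let $\Sigma$ exchange the two block rows. The matrix $H=\Sigma\A_n$ has the Hermitian symbol
\[
\begin{bmatrix}\varepsilon b(-\theta)&\cos\theta\\ \cos\theta&\varepsilon b(\theta)\end{bmatrix},
\]
whose diagonal is positive and whose determinant is at least $(1-t^2)\sin^2\theta$. So $H$ is positive definite, and $\A_n=\Sigma H$ is similar to the Hermitian matrix $H^{1/2}\Sigma H^{1/2}$.

Now let $\varepsilon<1$, so that $J=(\varepsilon-1,1-\varepsilon)$. Here $D=m=2$, and the left condition is $\sum_a\alpha_ar_a=0$. Thus
\begin{equation}\label{eq:R2}
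R=-[r_1,r_2]^{-1}[r_3,r_4].
\end{equation}
This matrix is real, and \eqref{eq:r} gives
\[
\frac{R_{11}R_{22}}{\det R}=\kappa^2,\qquad\kappa=\frac{\cosh\frac12(\eta_1+\eta_2)}{\cosh\frac12(\eta_1-\eta_2)} .
\]
Since $\eta_1,\eta_2>0$, we have $\kappa>1$. By \eqref{eq:P},
\[
P_x(w_1,w_2,w_1,w_2)=(1-w_1w_2)^2-\kappa^2(w_1-w_2)^2 .
\]
This is the product of $1+\kappa w_1-w_2(\kappa+w_1)$ and its image under $w\mapsto-w$. The two factors are irreducible and not proportional. By Lemma \ref{lem:simple} and Proposition \ref{prop:gen}, $\mathcal N_n(J)/n\to\int_J\rho$.

Jensen's formula in $w_2$ gives
\[
\M_x(y)=\frac1\pi\int_0^{2\pi}\max\bigl\{\log|1+\kappa w|,\ \log|\kappa+w|-y\tau_2\bigr\}\,d\varphi,\qquad w=e^{i\varphi-y\tau_1}.
\]
The two terms in the maximum agree at $y=0$. Their derivatives there are $-\frac12\tau_1(1+p_\kappa)$ and $-\frac12\tau_1(1-p_\kappa)-\tau_2$, where
\[
p_\kappa(\varphi)=\frac{\kappa^2-1}{\kappa^2+2\kappa\cos\varphi+1}
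\]
is a Poisson kernel, with mean one. Therefore
\begin{equation}\label{eq:explicit}
\rho(x)=\frac1{\pi^2}\int_0^{2\pi}\min\bigl\{\tau_1p_\kappa(\varphi),\,\tau_2\bigr\}\,d\varphi>0 .
\end{equation}
The other windows contribute $o(n)$ by Theorem \ref{thm:law}. This proves Theorem \ref{thm:ex}(a).

\subsection{Case of large $d$ (few real eigenvalues)}

Fix $b$ and $x=\cos\beta$ with $0<\beta<\pi$, and let $\varepsilon\to0$. Then $\beta_1,\beta_2\to\beta$ and $\tau_1,\tau_2\to1/\sin\beta$. The vectors \eqref{eq:r} converge to those with $\eta_1=\eta_2=\eta(\beta)$, and the four limiting plane waves are independent. The inner eigenvalues of the pencil tend to $0$ and stay separated from the others, so $\X_\ins$ can be chosen continuous at $\varepsilon=0$.

At $\varepsilon=0$, equation \eqref{eq:rec} is $u_{j-1}+u_{j+1}=2xu_j$. Its solutions with the left condition are $u_j=\sin(j\beta)\,u$ for $j\ge0$, with $u\in\C^2$. Their amplitudes satisfy $\sum_a\alpha_ar_a=0$, and such a solution is zero if $\alpha_+=0$ or $\alpha_-=0$. Hence $\mathsf D_\pm$ have invertible limits. So $x\in J^\circ$ for small $\varepsilon$, and $R(x)$ tends to the matrix \eqref{eq:R2} with $\kappa=\cosh\eta(\beta)$.

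Non-real zeros persist under small perturbations. By \eqref{eq:count} and Fatou's lemma, $\liminf_{\varepsilon\to0}\rho(x)$ is at least the value of \eqref{eq:explicit} at the limiting parameters (this is trivial if $\kappa=1$). Since $p_\kappa\ge(\kappa-1)/(\kappa+1)=\tanh^2(\eta(\beta)/2)$,
\[
\liminf_{\varepsilon\to0}\rho(\cos\beta)\ge\frac{2}{\pi\sin\beta}\tanh^2\frac{\eta(\beta)}2 .
\]
The lower bound in Proposition \ref{prop:gen} and Fatou's lemma in $x$ now give
\[
\liminf_{\varepsilon\to0}\ \liminf_{n\to\infty}\frac{\mathcal N_n(\R)}{2n}\ge\frac1\pi\int_0^\pi\tanh^2\frac{\eta(\beta)}2\,d\beta .
\]
For $b=(2+\sin\theta)^d$ we have $\eta(\beta)\to\infty$ on $(0,\pi)$ as $d\to\infty$, so the right side tends to $1$. This proves Theorem \ref{thm:ex}(b).

\section{Conclusions}\label{sec:end}

The symbol $F$ and its symmetrization by geometric means give the same limiting distribution, and the symmetrized matrices are Hermitian. Even so, nearly all eigenvalues of $\A_n$ can be non-real, with generating functions that are trigonometric polynomials and strictly positive off the diagonal. In non-resonant windows of banded symbols, we have counted these eigenvalues and found the law of their imaginary parts. The following questions are left open.

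\begin{enumerate}
\item The experiments in \cite{AT} use generating functions with corners and jumps, which our theorems do not cover. An extension would need a reflection matrix for recurrences of infinite order.
\item In a resonant window, Proposition \ref{prop:gen} gives the rescaled law along subsequences. It gives the exact count only when the real zeros of $\Phi_{x,\phi}$ are almost surely simple. Windows with $m\ge2$ of even symbols are always resonant, so this class needs its own version of Theorem \ref{thm:main}.
\item For $(k,d)=(2,1)$, equation \eqref{eq:cycle} always holds. Theorem \ref{thm:law} still applies, but our proof of Theorem \ref{thm:main} does not.
\item The bound $O(1/n)$ of Lemma \ref{lem:sec} holds near points of $J^\circ$. We have not determined the size of the imaginary parts near the critical values or near $J\setminus J^\circ$, nor located the outliers.
\end{enumerate}

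\end{document}
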